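# Learning with Unbounded Centered Kernels: Sharp Moment Conditions and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel ridge regression (KRR) with an unregularized offset is known to converge at the minimax rate $N^{-r/(2r+s)}$ when the source exponent $r$ lies in $[1/2,1]$, the effective dimension has exponent $s$, and the kernel is bounded. In this paper we assume only that $K(x,x)$ has a finite moment of order $p\ge1$. The same algorithm keeps its rate if and only if $p\ge(2r+s)/(2r+s-1)$. We also determine the minimax rate, without logarithmic factors, for all $r>0$, $0<s<1$, $1\le p\le\infty$ and any number of unlabeled inputs. When $r>1/2$ and $p$ is below an explicit threshold, this rate has a new exponent, and no algorithm attains the classical one. When $p<2$, the minimax rate saturates as $r$ grows. Unlabeled inputs give a polynomial improvement whenever $p$ lies strictly between $1$ and the threshold.

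**Keywords:** Centered reproducing kernels; unbounded kernels; offset; minimax rate; semi-supervised learning.

## 1 Introduction

Kernel ridge regression is a basic method of nonparametric learning, and its convergence is well understood when $\sup_xK(x,x)<\infty$. On unbounded domains this condition excludes linear and polynomial kernels, as well as the distance kernel $|x|+|x'|-|x-x'|$. For such kernels it is natural to assume only that $K(x,x)$ has some finite moments.

Let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y|x]$. Let $D=\{(x_i,y_i)\}_{i=1}^N$ be an independent sample from $\rho$. Let $K$ be a measurable positive semidefinite kernel with separable reproducing kernel Hilbert space $\mathcal H_K$. KRR with offset outputs $F_{D,\lambda}=f_{D,\lambda}+b_{D,\lambda}$, where

$$
(f_{D,\lambda},b_{D,\lambda})=\arg\min_{f\in\mathcal H_K,\ b\in\mathbb R}\Big\{\frac1N\sum_{i=1}^N(f(x_i)+b-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}
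$$

Wang, Guo and Wu [20, Theorem 2.2] analyzed (1) through centered kernels. For bounded kernels and outputs, they obtained the $L^2$ rate $N^{-r/(2r+s)}$ when $1/2\le r\le1$, and $N^{-r/(1+s)}$ when $r<1/2$. Larger unpenalized components have since been studied in [2, 17].

More is known for bounded kernels without offset. The rate $N^{-r/(2r+s)}$ is minimax optimal for $r\ge1/2$ [4, 3]. Spectral algorithms achieve $N^{-r/\max\{1,2r+s\}}$ up to logarithms [12], and embedding assumptions, which strengthen boundedness, enlarge the optimal range [16, 8, 21]. A randomized and clipped KRR achieves $N^{-r/(2r+s)}$ for all $r\le1/2$ when $\operatorname{Tr}L_K^s<\infty$ [11]. Unlabeled data are used in [5, 6] to attain this same exponent in wider settings.

Unbounded covariates are usually handled by comparing higher moments with second moments in every direction, as in [1, 15]. A finite moment of $K(x,x)$ implies no such comparison. The finite-dimensional bounds of [9, 14] need no assumption on the covariates, but they do not address source conditions. To our knowledge, the effect of heavy tails of $K(x,x)$ on the minimax rate has not been determined.

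This paper makes two contributions. (i) We extend the theorem of [20] to unbounded kernels, with the algorithm unchanged, and find its exact worst-case rate for every $p$. (ii) We find the minimax rate over all algorithms, with or without unlabeled data. The new phenomena occur for $r>1/2$ and $p<\infty$. The minimax statements for $r\le1/2$ and all statements for $p=\infty$ are included for completeness.

Section 2 states the results. Section 3 studies centered kernels under a moment condition, and Section 4 collects preliminary lemmas. The upper bounds are proved in Sections 5 and 6, and the lower bounds in Section 7. Section 8 discusses the scope of the results.

## 2 Kernel ridge regression with offset and unbounded kernels

Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. In place of boundedness of the kernel we assume

$$
\|x\mapsto K(x,x)\|_{L^p_{\rho_X}}\le\kappa^2\quad\text{for some }1\le p\le\infty,\qquad\text{and put } q=1-\frac1p.\tag{2}
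$$

Let $K_x=K(x,\cdot)$ and $\phi(x)=K_x-\int K_{x'}\,d\rho_X(x')$. The centered kernel is $\bar K(x,x')=\langle\phi(x),\phi(x')\rangle_K$, and $L_{\bar K}$ is its integral operator on $L^2_{\rho_X}$. Put $\bar b=\mathbb E y$ and $\bar f_\rho=f_\rho-\bar b$. The source and capacity conditions are

$$
\bar f_\rho=L_{\bar K}^rh,\qquad \|h\|_\rho\le R,\qquad r>0,\tag{3}
$$

$$
\mathcal N(t):=\operatorname{Tr}\big[L_{\bar K}(L_{\bar K}+t)^{-1}\big]\le C_0t^{-s}\quad\text{for all }t>0,\qquad 0<s<1.\tag{4}
$$

By [20, Theorem 3.1], condition (4) follows from the same condition on $L_K$. In our lower bounds $K=\bar K$, so all results hold with either version.

Let $\mathcal P(K)$ be the class of distributions that satisfy (2)–(4) and $|y|\le M$ almost surely. The letters $C,c$ denote positive constants depending only on $r,s,p,\kappa,R,C_0,M$. We write $K_{\rm lin}$ for the linear kernel on $X=\ell^2$.

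Upper bounds are stated for the expected squared error and lower bounds for the expected error. By Jensen's inequality, the resulting rates hold for both criteria.

**Theorem 2.1.** *Let $0<r\le1$ and $\nu=\min\{1/(2r+s),\,q\}$.*

*(i) For every kernel $K$ and every $\rho\in\mathcal P(K)$, the choice $\lambda=N^{-\nu}$ gives*

$$\mathbb E\|F_{D,\lambda}-f_\rho\|_\rho^2\le CN^{-2r\nu}.$$

*(ii) For every choice of $\lambda$, possibly depending on the data,*

$$\sup_{\rho\in\mathcal P(K_{\rm lin})}\mathbb E\|F_{D,\lambda}-f_\rho\|_\rho\ge cN^{-r\nu}.$$

Thus [20, Theorem 2.2(i)] holds uniformly over these classes exactly when $p\ge(2r+s)/(2r+s-1)$. For $r<1/2$, the exponent $r\nu$ is larger than that of [20, Theorem 2.2(ii)] as soon as $p>1+1/s$.

We next consider arbitrary algorithms, and allow them $U\ge0$ further independent inputs drawn from $\rho_X$. Define

$$
\gamma_n=\begin{cases}0,& r\le1/2,\\ n^{-q\min\{r-1/2,\,1\}},& r>1/2,\end{cases}
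\qquad
\varepsilon_{N,U}=\max\Big\{N^{-\frac r{2r+s}},\ N^{-\frac1{2(1+s)}}\gamma_{N+U}^{\frac s{1+s}}\Big\}.
$$

The corresponding regularization parameter is

$$
\lambda_*=\min\Big\{\lambda_0,\ (N\gamma_{N+U}^2)^{-\frac1{1+s}}\Big\},\qquad\lambda_0=N^{-\frac1{2r+s}},
$$

where the second entry is infinite if $\gamma_{N+U}=0$. Direct calculation gives

$$
\frac1N\le\varepsilon_{N,U}^2=\frac{\lambda_*^{-s}}N=\max\{\lambda_*^{2r},\lambda_*\gamma_{N+U}^2\}\le1,
\qquad
\lambda_*=\lambda_0\iff\gamma_{N+U}\le\lambda_0^{r-1/2}.\tag{5}
$$

To use unlabeled inputs and to cover $r>1$, we introduce an estimator based on centered kernel principal components. For points $x_1,\dots,x_n$, let $Q=I_n-\frac1n\mathbf 1\mathbf 1^\top$ and

$$G=\frac1nQ\,[K(x_i,x_j)]_{i,j=1}^n\,Q.$$

Define $\tilde G$ in the same way from the kernel $\chi(x)\chi(x')K(x,x')$, where

$$\chi(x)=\mathbf 1\{K(x,x)\le\kappa^2n^{1/\min\{p,2\}}\}.$$

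To predict at $x$, take $n=N+U+1$ and list the labeled inputs, then the unlabeled inputs, and finally $x_n=x$. Let $\Pi$ be the spectral projection onto the eigenvalues smaller than $\lambda$, taken for $G$ if $r\le1$ and for $\tilde G$ if $r>1$. Set

$$
F^{\rm pc}_\lambda(x)=\frac{N+U}N\sum_{j=1}^NS_{nj}y_j,\qquad S=I_n-\Pi Q.\tag{6}
$$

Finally, let $\pi_M(t)=\max\{-M,\min\{t,M\}\}$.

**Theorem 2.2.** *Let $K$ be any kernel and $\rho\in\mathcal P(K)$.*

*(i) If $0<r\le1$ and $U=0$, then $\mathbb E\|\pi_M(F_{D,\lambda_*})-f_\rho\|_\rho^2\le C\varepsilon_{N,0}^2$.*

*(ii) For all $r>0$ and $U\ge0$, we have $\mathbb E\|F^{\rm pc}_{\lambda_*}-f_\rho\|_\rho^2\le C\varepsilon_{N,U}^2$.*

**Theorem 2.3.** *Let $r>0$.*

*(i) Every estimator $\hat f$ based on $N$ labeled and $U$ unlabeled observations satisfies*

$$\sup_{\rho\in\mathcal P(K_{\rm lin})}\mathbb E\|\hat f-f_\rho\|_\rho\ge c\,\varepsilon_{N,U}.$$

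*(ii) Let $U=0$. For every sequence of estimators $\hat f_N$ and every positive sequence $\beta_N\to0$, there is a single $\rho\in\mathcal P(K_{\rm lin})$ such that*

$$\limsup_{N\to\infty}\frac{\mathbb E\|\hat f_N-f_\rho\|_\rho}{\beta_N\,\varepsilon_{N,0}}=\infty.$$

**Remark.** For $r>1/2$ and $U=0$, the minimax rate is therefore $N^{-e}$ with

$$
e=\min\Big\{\frac r{2r+s},\ \frac{1+s(1-1/p)\min\{2r-1,2\}}{2(1+s)}\Big\}.
$$

The classical exponent is attainable if and only if $p\ge p_*$, where

$$
p_*=\begin{cases}1,&0<r\le1/2,\\[2pt] \dfrac{2r+s}{2r+s-1},&1/2<r\le3/2,\\[8pt] \dfrac{4r+2s}{2r+2s+1},&r\ge3/2.\end{cases}
$$

If $1<p<p_*$, unlabeled inputs restore the classical rate exactly when $N+U\gtrsim N^{(1-1/p_*)/(1-1/p)}$.

For example, when $s=1/2$ and $p=3/2$ there are four regimes.

| Range of $r$ | $(0,\frac12]$ | $[\frac12,\frac54]$ | $[\frac54,2]$ | $[2,\infty)$ |
|---|---|---|---|---|
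| Minimax exponent | $\frac{2r}{4r+1}$ | $\frac{5+2r}{18}$ | $\frac{2r}{4r+1}$ | $\frac49$ |

At $r=1$ in this example, algorithm (1) has exponent $1/3$ and its clipped version has the optimal exponent $7/18$. The classical exponent $2/5$ requires on the order of $N^{6/5}$ unlabeled inputs.

The proofs rest on the following idea. Under (2), a set of probability $1/n$ can carry covariance of size $n^{-q}$, although a sample of $n$ inputs may miss it entirely. A source condition for the population covariance then holds for the empirical covariance only up to a remainder of $\mathcal H_K$-norm $\gamma_n$. The second term of $\varepsilon_{N,U}$ is the cost of learning this remainder. The lower bound shows that such a remainder can be hidden even when $f_\rho$ vanishes on the rare set.

## 3 Centered kernels with finite moments

Define $V:\mathcal H_K\to L^2_{\rho_X}$ by $Vw=\langle w,\phi(\cdot)\rangle_K$. Then $V^*g=\mathbb E[g(x)\phi(x)]$ and $L_{\bar K}=VV^*$. The covariance operator $\Sigma=V^*V$ has trace $\mathbb E\|\phi(x)\|_K^2\le\kappa^2$. If $r\ge1/2$, condition (3) and the polar decomposition of $V$ give

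$$
\bar f_\rho=Vw_\rho,\qquad w_\rho=\Sigma^{r-1/2}h_0,\qquad\|h_0\|_K\le R.\tag{7}
$$

Conversely, if $\Sigma$ has finite rank and $w$ lies in its range, then for every $r>0$ we have $Vw=L_{\bar K}^rh$ with $\|h\|_\rho=\|\Sigma^{1/2-r}w\|_K$.

Let $x_1,\dots,x_n$ be independent with law $\rho_X$. We equip $\mathbb R^n$ with the norm $\|\mathbf a\|_n^2=\frac1n\sum a_i^2$. The vector of values of a function $g$ is denoted by $\mathbf g$, and that of $f_\rho$ by $\mathbf f$. Put $V_nw=Q\mathbf w$ and $\bar\phi=\frac1n\sum\phi(x_i)$. Then

$$
V_n^*\mathbf a=\frac1n\sum_{i=1}^na_i(\phi(x_i)-\bar\phi),\qquad G=V_nV_n^*,
$$

and $\Sigma_n=V_n^*V_n$ is the empirical covariance. Replacing $K_x$ by $\psi(x)=\chi(x)K_x$ defines $\tilde V_n$, $\tilde\Sigma_n$ and $\tilde\Sigma$, with $\tilde G=\tilde V_n\tilde V_n^*$.

If $Z\ge0$, $\|Z\|_{L^p}\le B$ and $T=Bn^{1/p}$, then the inequalities of Markov and Hölder give

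$$
\mathbb P(Z>T)\le\frac1n,\qquad\mathbb E[Z\mathbf 1\{Z>T\}]\le Bn^{-q}=\frac Tn.\tag{8}
$$

This applies to $Z=K(x,x)$ with $B=\kappa^2$, and to $Z=\|\phi(x)\|_K^2$ with $B=4\kappa^2$.

The first lemma is a standard concavity argument; compare [13].

**Lemma 3.1.** *For every $\lambda>0$,*

$$\mathbb E\operatorname{Tr}[G(G+\lambda)^{-1}]\le C_0\lambda^{-s},\qquad\mathbb E\operatorname{Tr}[\tilde G(\tilde G+\lambda)^{-1}]\le1+C_0\lambda^{-s}.$$

*Proof.* Put $A=\Sigma_n+\lambda$ and $B=\Sigma+\lambda$. The identity

$$B^{-1}-A^{-1}=B^{-1}(A-B)B^{-1}-B^{-1}(A-B)A^{-1}(A-B)B^{-1}$$

implies

$$\Sigma_nA^{-1}-\Sigma B^{-1}=\lambda(B^{-1}-A^{-1})\preceq\lambda B^{-1}(\Sigma_n-\Sigma)B^{-1}.$$

Take traces and expectations, and use $\mathbb E\Sigma_n=(1-1/n)\Sigma\preceq\Sigma$. Since $G$ and $\Sigma_n$ have the same nonzero eigenvalues, the first bound follows.

The same argument bounds the second trace by the effective dimension of $\tilde\Sigma$. On the subspace $\{w:\mathbb Ew(x)=0\}$, which has codimension at most one,

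$$\langle w,\tilde\Sigma w\rangle_K=\operatorname{Var}(\chi w)\le\mathbb E w^2=\langle w,\Sigma w\rangle_K.$$

By the min-max principle, the $(j+1)$-th eigenvalue of $\tilde\Sigma$ is at most the $j$-th eigenvalue of $\Sigma$. This proves the second bound. □

The next lemma carries the range of $V^*$ over to the sample.

**Lemma 3.2.** *For every $g\in L^2_{\rho_X}$ there is a random vector $\mathbf a$, with $|a_i|\le|g(x_i)|$, such that*

$$\mathbb E\|V^*g-V_n^*\mathbf a\|_K^2\le36\kappa^2n^{-q}\|g\|_\rho^2.$$

*Proof.* Let $T=4\kappa^2n^{1/p}$, $g_0=g\mathbf 1\{\|\phi\|_K^2\le T\}$, $a_i=g_0(x_i)$ and $\bar a=\frac1n\sum a_i$. Then

$$
V^*g-V_n^*\mathbf a=\mathbb E[(g-g_0)\phi]+\Big(\mathbb E[g_0\phi]-\frac1n\sum_{i=1}^na_i\phi(x_i)\Big)+\bar a\,\bar\phi.
$$

We show that each term has mean square at most $T\|g\|_\rho^2/n$. For the first, use the Cauchy–Schwarz inequality and (8). For the second, use independence and $\|g_0\phi\|_K^2\le Tg^2$. For the third, the bound $\bar a^2\le\frac1n\sum a_i^2$, symmetry and $\mathbb E\phi=0$ give

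$$
\mathbb E[\bar a^2\|\bar\phi\|_K^2]\le\mathbb E\Big[a_1^2\,\frac{\|\phi(x_1)\|_K^2+(n-1)\mathbb E\|\phi\|_K^2}{n^2}\Big]\le\frac Tn\|g\|_\rho^2.
$$

The triangle inequality completes the proof. □

For $r>1$ we use the covariance of truncated features, a familiar device for heavy-tailed data (see, for example, [7]).

**Lemma 3.3.** *If $1\le p\le2$, then $\mathbb E\|\tilde\Sigma_n-\Sigma\|_{\rm HS}^2\le Cn^{-2q}$.*

*Proof.* Let $T=\kappa^2n^{1/p}$, $k_0=\mathbb EK_x$ and $\bar\psi=\frac1n\sum\psi(x_i)$. We have

$$
\tilde\Sigma_n-\Sigma=\Big(\frac1n\sum_{i=1}^n\psi(x_i)\otimes\psi(x_i)-\mathbb E[K_x\otimes K_x]\Big)-(\bar\psi\otimes\bar\psi-k_0\otimes k_0).
$$

By (8), the mean of the first bracket has Hilbert–Schmidt norm at most $\kappa^2n^{-q}$. Its variance is at most

$$n^{-1}\mathbb E[\chi(x)K(x,x)^2]\le n^{-1}T^{2-p}\kappa^{2p}=\kappa^4n^{-2q}.$$

The second bracket has norm at most $2\kappa\|z\|_K+\|z\|_K^2$, where $z=\bar\psi-k_0$. The Cauchy–Schwarz inequality and (8) give $\|\mathbb E\psi-k_0\|_K\le\kappa/\sqrt n$. Expanding the fourth power of a sum of independent centered vectors, and using $T\le\kappa^2n$, we get

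$$
\mathbb E\|\bar\psi-\mathbb E\psi\|_K^4\le\frac{\mathbb E\|\psi-\mathbb E\psi\|_K^4}{n^3}+\frac{3\kappa^4}{n^2}\le\frac{4T\kappa^2}{n^3}+\frac{3\kappa^4}{n^2}\le\frac{7\kappa^4}{n^2}.
$$

Hence $\mathbb E\|z\|_K^4\le Cn^{-2}$, and the second bracket has mean square at most $C/n$. Since $q\le1/2$, this is at most $Cn^{-2q}$. □

## 4 Preliminary lemmas

The first two lemmas bound the error at a new point by quantities computed on the sample. They adapt the exchangeability method of [9, 22, 13, 14] to the offset and to unlabeled inputs. Including the test point in the design, as in (6), is an idea from [19, 9].

**Lemma 4.1.** *Let $0<\lambda\le1$, $n=N+1$ and $\ell=N\lambda/n$. Let $x_n\sim\rho_X$ be independent of $D$, and put $S=I_n-\ell(G+\ell)^{-1}Q$. Then*

$$
\mathbb E\big[(1-S_{nn})^2(F_{D,\lambda}(x_n)-f_\rho(x_n))^2+M^2S_{nn}^2\big]\le\mathbb E\|(I_n-S)\mathbf f\|_n^2+\frac{C\lambda^{-s}}N.\tag{9}
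$$

*Moreover, for each $j\le N$,*

$$
\frac1{1-S_{nn}}\le2+\frac{\|\phi(x_n)-\phi(x_j)\|_K^2}{N\lambda}.\tag{10}
$$

*Proof.* For $\mathbf v\in\mathbb R^n$, consider minimizing

$$\sum_{i=1}^n(f(x_i)+b-v_i)^2+N\lambda\|f\|_K^2.$$

Eliminating $b$ shows that the fitted values are $S\mathbf v$ and the minimum is $\mathbf v^\top(I_n-S)\mathbf v$. Also $0\preceq S\preceq I_n$.

For $\mathbf v=(y_1,\dots,y_N,F_{D,\lambda}(x_n))^\top$, the solution of (1) is a minimizer, because it makes the additional summand zero. Therefore $(1-S_{nn})F_{D,\lambda}(x_n)=\sum_{j\le N}S_{nj}y_j$. Writing $\xi_j=y_j-f_\rho(x_j)$, we obtain

$$
(1-S_{nn})(F_{D,\lambda}(x_n)-f_\rho(x_n))=-((I_n-S)\mathbf f)_n+\sum_{j\le N}S_{nj}\xi_j.
$$

Given the inputs, the $\xi_j$ are independent and centered, with variance at most $M^2$. So the left side of (9) is at most

$$\mathbb E\big[((I_n-S)\mathbf f)_n^2+M^2(S^2)_{nn}\big]=\mathbb E\|(I_n-S)\mathbf f\|_n^2+\frac{M^2}n\mathbb E\operatorname{Tr}S^2,$$

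where the equality uses exchangeability. Since $\operatorname{Tr}S^2\le1+\operatorname{Tr}[G(G+\ell)^{-1}]$ and $\ell\ge\lambda/2$, Lemma 3.1 gives (9).

Next take $\mathbf v=(0,\dots,0,1)^\top$, for which the minimum is $1-S_{nn}$. The minimizer satisfies

$$1=(1-f(x_n)-b)+(f(x_j)+b)+\langle f,\phi(x_n)-\phi(x_j)\rangle_K.$$

The Cauchy–Schwarz inequality now gives (10). □

**Lemma 4.2.** *For $0<\lambda\le1$ and $n=N+U+1$, the estimator (6) satisfies*

$$\mathbb E\|F^{\rm pc}_\lambda-f_\rho\|_\rho^2\le2\,\mathbb E\|\Pi Q\mathbf f\|_n^2+\frac{C\lambda^{-s}}N.$$

*Proof.* Put $m=N+U$, and attach unobserved labels to the unlabeled inputs according to $\rho$. By exchangeability, the risk is unchanged if we replace the prediction by

$$Z=\frac mN\sum_{j\in\mathcal I}S_{nj}y_j,$$

where $\mathcal I$ is an independent, uniformly random $N$-element subset of $\{1,\dots,m\}$.

Condition on all $n$ inputs. Then $Z$ has mean $z=\sum_{j\le m}S_{nj}f_\rho(x_j)$, and its second moment is at most

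$$
\frac{mM^2}N\sum_{j\le m}S_{nj}^2+\vartheta\sum_{\substack{j,l\le m\\ j\ne l}}S_{nj}S_{nl}f_\rho(x_j)f_\rho(x_l),\qquad\vartheta=\frac{m(N-1)}{N(m-1)}\in[0,1],
$$

with $\vartheta=0$ if $m=1$. The double sum is at most $z^2$, so the variance of $Z$ is at most the first term. Also

$$z-f_\rho(x_n)=-(\Pi Q\mathbf f)_n-S_{nn}f_\rho(x_n).$$

The conditional mean squared error is therefore at most $2(\Pi Q\mathbf f)_n^2+2nM^2(S^2)_{nn}/N$. By exchangeability, its expectation equals

$$2\,\mathbb E\|\Pi Q\mathbf f\|_n^2+\frac{2M^2}N\mathbb E\operatorname{Tr}S^2.$$

The matrix $S$ is the orthogonal projection onto the span of $\mathbf 1$ and the eigenvectors with eigenvalue at least $\lambda$. Since $\mathbf 1\{t\ge\lambda\}\le2t/(t+\lambda)$, Lemma 3.1 gives $\mathbb E\operatorname{Tr}S^2\le C\lambda^{-s}$. □

We also need two classical operator inequalities.

**Lemma 4.3.** *Let $A,B$ be positive Hilbert–Schmidt operators. If $0<\alpha\le1$, then $\|A^\alpha-B^\alpha\|\le\|A-B\|^\alpha$. If $\Psi$ is Lipschitz on $[0,\infty)$, then $\|\Psi(A)-\Psi(B)\|_{\rm HS}\le\operatorname{Lip}(\Psi)\|A-B\|_{\rm HS}$.*

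*Proof.* With $t=\|A-B\|$, operator monotonicity of the power $\alpha$ gives $A^\alpha\preceq(B+t)^\alpha\preceq B^\alpha+t^\alpha$. The same holds with $A$ and $B$ exchanged.

For the second claim, take orthonormal eigenbases $(u_i)$ of $A$ and $(v_j)$ of $B$, with eigenvalues $a_i$ and $b_j$. Then

$$\langle u_i,(\Psi(A)-\Psi(B))v_j\rangle=(\Psi(a_i)-\Psi(b_j))\langle u_i,v_j\rangle.$$

Square, sum, and compare with the case $\Psi(t)=t$. □

## 5 Error analysis when $r\le1$

### 5.1 Bounding the error on the sample

**Proposition 5.1.** *Let $0<r\le1$, $\lambda>0$ and $A=\lambda(G+\lambda)^{-1}$. Then*

$$\mathbb E\|AQ\mathbf f\|_n^2\le C(\lambda^{2r}+\lambda\gamma_n^2).$$

*Proof.* Spectral calculus gives $\|A\|\le1$, $\|AV_n\|\le\sqrt\lambda$ and $\|AG\|\le\lambda$.

Suppose first that $r\le1/2$, and let $g=(L_{\bar K}+\lambda)^{-1}\bar f_\rho$. By (3), $\|g\|_\rho\le R\lambda^{r-1}$ and $\|V^*g\|_K\le R\lambda^{r-1/2}$. Since $\bar f_\rho=VV^*g+\lambda g$, we have $Q\mathbf f=V_nV^*g+\lambda Q\mathbf g$. Hence $\mathbb E\|AQ\mathbf f\|_n^2\le4R^2\lambda^{2r}$.

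Now suppose that $r>1/2$. Let $t=\lambda+n^{-q}$ and $g=(L_{\bar K}+t)^{-1}\bar f_\rho$. By (7),

$$
w_\rho=V^*g+t(\Sigma+t)^{-1}w_\rho,\qquad\|g\|_\rho\le Rt^{r-1},\qquad\|t(\Sigma+t)^{-1}w_\rho\|_K\le Rt^{r-1/2}.
$$

Lemma 3.2 and $n^{-q}\le t$ give a decomposition

$$
w_\rho=V_n^*\mathbf a+\delta,\qquad\mathbb E\|\mathbf a\|_n^2\le R^2t^{2r-2},\qquad\mathbb E\|\delta\|_K^2\le Ct^{2r-1}.
$$

It follows that $AQ\mathbf f=AG\mathbf a+AV_n\delta$. Using $\lambda\le t$ and $0<2r-1\le1$, we conclude that

$$
\mathbb E\|AQ\mathbf f\|_n^2\le C(\lambda^2t^{2r-2}+\lambda t^{2r-1})\le C\lambda t^{2r-1}\le C(\lambda^{2r}+\lambda n^{-q(2r-1)}).\qquad\square
$$

At test points where $K(x,x)$ is large, we shall need an estimate in $\mathcal H_K$.

**Lemma 5.2.** *Let $0<r\le1$ and $\lambda\ge N^{-q}$. Put $g=(L_{\bar K}+\lambda)^{-1}\bar f_\rho$ and $w_\lambda=V^*g$. Then*

$$\lambda\,\mathbb E\|f_{D,\lambda}-w_\lambda\|_K^2\le C\Big(\lambda^{2r}+\frac{\lambda^{-s}}N\Big).$$

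*Proof.* We use the operators of Section 3 with $n=N$. Then $f_{D,\lambda}=(\Sigma_N+\lambda)^{-1}V_N^*\mathbf y$ and $Q\mathbf f=V_Nw_\lambda+\lambda Q\mathbf g$. Write $w_\lambda=V_N^*\mathbf a+\delta$ as in Lemma 3.2, and put $\boldsymbol\xi=\mathbf y-\mathbf f$. We get

$$
f_{D,\lambda}-w_\lambda=(\Sigma_N+\lambda)^{-1}\big[\lambda V_N^*(\mathbf g-\mathbf a)-\lambda\delta+V_N^*\boldsymbol\xi\big].
$$

Since $\|(\Sigma_N+\lambda)^{-1}V_N^*\|\le\lambda^{-1/2}$, the first two terms have mean square at most $C(\lambda+N^{-q})\|g\|_\rho^2\le C\lambda^{2r-1}$. By Lemma 3.1, the mean square of the third is at most

$$\frac{M^2}N\mathbb E\operatorname{Tr}[G(G+\lambda)^{-2}]\le\frac{M^2C_0\lambda^{-s}}{N\lambda}.\qquad\square$$

### 5.2 Bounding the prediction error

*Proof of Theorem 2.1(i).* The choice $\lambda=N^{-\nu}$ satisfies

$$N^{-q}\le\lambda\le1,\qquad \lambda^{-s}/N\le\lambda^{2r},\qquad\lambda\gamma_{N+1}^2\le\lambda^{2r}.$$

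Let $T=4\kappa^2N^{1/p}$, so that $T\le4\kappa^2N\lambda$. Call a point *exceptional* if $\|\phi(x)\|_K^2>T$. By (8), this has probability at most $1/N$. Let $x=x_{N+1}$ be an independent test point. We bound $\mathbb E(F_{D,\lambda}(x)-f_\rho(x))^2$ on three events that cover the sample space.

*(a) The test point and at least one training input are not exceptional.* By (10), $(1-S_{nn})^{-1}\le2+16\kappa^2$. By (9) and Proposition 5.1 with parameter $\ell\le\lambda$, this event contributes at most $C\lambda^{2r}$.

*(b) The test point is exceptional.* Let $\bar y$ and $\bar\phi$ denote averages over the training sample. The optimal offset, and comparison with $(f,b)=(0,0)$ in (1), give

$$
F_{D,\lambda}(x)=\bar y+\langle f_{D,\lambda},\phi(x)-\bar\phi\rangle_K,\qquad\|f_{D,\lambda}\|_K^2\le M^2/\lambda.\tag{11}
$$

With the notation of Lemma 5.2,

$$
F_{D,\lambda}(x)-f_\rho(x)=\big[\bar y-\bar b-\langle f_{D,\lambda},\bar\phi\rangle_K\big]+\langle f_{D,\lambda}-w_\lambda,\phi(x)\rangle_K-\lambda g(x).
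$$

The bracket is independent of $x$. Its mean square is at most $C$, because $\mathbb E\|\bar\phi\|_K^2\le\kappa^2/N$ and $N\lambda\ge1$. By independence, (8) and Lemma 5.2, this event contributes at most

$$
C\Big(\frac1N+N^{-q}\,\mathbb E\|f_{D,\lambda}-w_\lambda\|_K^2+\lambda^2\|g\|_\rho^2\Big)\le C\lambda^{2r}.
$$

*(c) All training inputs are exceptional.* This event $E$ has probability at most $N^{-N}$, and

$$\mathbb E[\|\bar\phi\|_K^2\mathbf 1_E]\le\mathbb E[\|\phi(x_1)\|_K^2\mathbf 1_E]\le\kappa^2N^{1-N}.$$

By (11), its contribution is at most $C\lambda^{-1}N^{1-N}\le CN^{2-N}\le C/N\le C\lambda^{2r}$.

Adding the three contributions proves the claim. □

*Proof of Theorem 2.2(i).* Use the notation of Lemma 4.1. The clipped error is bounded both by the unclipped error and by $2M$. It is therefore bounded by any convex combination of the two, and in particular

$$
|\pi_M(F_{D,\lambda}(x_n))-f_\rho(x_n)|\le(1-S_{nn})|F_{D,\lambda}(x_n)-f_\rho(x_n)|+2MS_{nn}.
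$$

By (9) and Proposition 5.1, its mean square is at most $C(\lambda^{2r}+\lambda\gamma_N^2+\lambda^{-s}/N)$ for every $0<\lambda\le1$. Take $\lambda=\lambda_*$ and use (5). □

*Proof of Theorem 2.2(ii) for $r\le1$.* Since $\mathbf 1\{t<\lambda\}\le2\lambda/(t+\lambda)$, we have $\|\Pi Q\mathbf f\|_n\le2\|\lambda(G+\lambda)^{-1}Q\mathbf f\|_n$. The claim follows from Lemma 4.2, Proposition 5.1 and (5). □

## 6 Error analysis when $r>1$

Put $\alpha=r-1/2$.

**Proposition 6.1.** *If $r>1$ and $1\le p\le2$, the projection in (6) satisfies*

$$\mathbb E\|\Pi Q\mathbf f\|_n^2\le C\Big(\lambda^{2r}+\lambda\gamma_n^2+\frac1n\Big).$$

*Proof.* Let $\Psi(t)=t^\alpha$ if $\alpha\le1$, and $\Psi(t)=\min\{t,\kappa^2\}^\alpha$ if $\alpha>1$. In the latter case $\Psi$ is Lipschitz. Since $\|\Sigma\|\le\kappa^2$, (7) gives $w_\rho=\Psi(\Sigma)h_0$. By Lemma 4.3, Lemma 3.3 and Jensen's inequality,

$$
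w_\rho=\Psi(\tilde\Sigma_n)h_0+\delta,\qquad\mathbb E\|\delta\|_K^2\le Cn^{-2q\min\{\alpha,1\}}=C\gamma_n^2.
$$

Let $g=(1-\chi)w_\rho$. Then

$$
Q\mathbf f=V_nw_\rho=\tilde V_n\Psi(\tilde\Sigma_n)h_0+\tilde V_n\delta+Q\mathbf g.
$$

The singular value decomposition of $\tilde V_n$ gives $\|\Pi\tilde V_n\Psi(\tilde\Sigma_n)\|\le\lambda^r$ and $\|\Pi\tilde V_n\|\le\sqrt\lambda$. Finally, almost surely,

$$|w_\rho(x)|\le|\bar f_\rho(x)|+|\mathbb Ew_\rho|\le2M+\kappa^{2r}R.$$

So (8) gives $\mathbb E\|\mathbf g\|_n^2\le C/n$. Combining the three estimates proves the claim. □

*Proof of Theorem 2.2(ii) for $r>1$.* If $p\ge2$, then

$$\gamma_{N+U}\le N^{-\min\{\alpha,1\}/2}\le\lambda_0^\alpha,$$

because $2r+s\ge\max\{2,2\alpha\}$. By (5), $\lambda_*=\lambda_0$ for all such $p$. Replacing $p>2$ by $2$ therefore enlarges the class and changes neither the estimator nor $\varepsilon_{N,U}$. So we may assume $p\le2$. The claim then follows from Lemma 4.2, Proposition 6.1 and (5). □

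## 7 Lower bounds

In this section $K=K_{\rm lin}$. We identify $\mathcal H_K$ with $\ell^2$ and write $(e_j)$ for its standard basis. All marginals are symmetric, so $\bar K=K$ and $\Sigma=\mathbb E[x\otimes x]$. We verify (4) through the inequality $\mathcal N(t)\le t^{-s}\operatorname{Tr}\Sigma^s$.

### 7.1 Arbitrary estimators

*Proof of Theorem 2.3(i).* We construct a hypercube of distributions and apply Assouad's method [18, Chapter 2]. Put

$$m=N+U,\quad\theta=\frac1{2m},\quad\alpha=r-\frac12,\quad d=\lceil\lambda_*^{-s}\rceil,\quad\mu=c_1\lambda_*.$$

We first choose a small constant $c_1$ and then a small constant $c_2$. The constants implied by $\asymp$ may depend on $c_1$ but not on $c_2$.

*Step 1: the marginals.* We distinguish two cases.

- **Case A:** $\lambda_*=\lambda_0$. Set $a=\tau=0$.
- **Case B:** $\lambda_*<\lambda_0$, which forces $\alpha>0$. Set $\tau=c_1m^{-q}$. Set $a=4\tau$ if $\alpha\le1$, and $a=4c_1$ if $\alpha>1$.

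In Case B we have $\mu,\tau\le a/4$. This is clear if $\alpha>1$. If $\alpha\le1$, it follows from (5), which gives $m^{-q}>\lambda_0>\lambda_*$.

For $\omega\in\{-1,1\}^d$, let

$$u=d^{-1/2}\sum_{j=1}^d\omega_je_j,\qquad v=u+e_{d+1}+e_{d+2}.$$

With probability $1-\theta$ the input is *ordinary*, and equals

$$
x=\frac{\sqrt{d\mu}\,\sigma e_J+\sqrt a\,\sigma'e_{d+1}+\sqrt{2a}\,\sigma''e_{d+2}}{\sqrt{1-\theta}}.
$$

Here $J$ is uniform on $\{1,\dots,d\}$ and $\sigma,\sigma',\sigma''$ are uniform signs, all independent. With probability $\theta$ the input is *rare*, and equals $\pm\sqrt{\tau/\theta}\,v$ with a uniform sign. Only the rare inputs depend on $\omega$. The covariance is

$$
\Sigma=\mu\sum_{j\le d}e_j\otimes e_j+a\,e_{d+1}\otimes e_{d+1}+2a\,e_{d+2}\otimes e_{d+2}+\tau\,v\otimes v.
$$

It leaves $W=\operatorname{span}\{u,e_{d+1},e_{d+2}\}$ invariant and has norm at most $11c_1$ there. Its other nonzero eigenvalues equal $\mu$, with multiplicity $d-1$. Since $d\le2\lambda_*^{-s}$, we get

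$$
\operatorname{Tr}\Sigma^s\le2c_1^s+3(11c_1)^s,\qquad\|K(x,x)\|_{L^p}\le2(d\mu+3a)+3\tau\theta^{-q}\le34c_1.
$$

Fix $c_1$ so small that (2) and (4) hold.

*Step 2: the targets.* We construct $w=\varrho u+w'e_{d+1}+w''e_{d+2}$, with coefficients independent of $\omega$ and $\varrho>0$, such that $\langle w,x\rangle=0$ at the rare inputs and

$$
\|\Sigma^{-\alpha}w\|\le Cc_2,\qquad|w'|+|w''|\le Cc_2,\qquad\varrho\sqrt\mu\asymp c_2\varepsilon_{N,U}.\tag{12}
$$

In Case A the rare inputs are zero, and $w=c_2\lambda_*^\alpha u$ satisfies (12) by (5).

In Case B, use the basis $(u,e_{d+1},e_{d+2})$ of $W$. Then $\Sigma|_W=\Lambda+\tau vv^\top$, with $\Lambda=\operatorname{diag}(\mu,a,2a)$ and $v=(1,1,1)^\top$. Consider the equation

$$
\frac\tau{\zeta-\mu}=1+\frac\tau{a-\zeta}+\frac\tau{2a-\zeta}.\tag{13}
$$

On $[\mu+\tau/2,\mu+\tau]\subset(0,a/2]$, the left side decreases from $2$ to $1$, while the right side stays in $(1,2)$. So (13) has a root $\zeta$ in this interval.

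Put $z=(\Lambda-\zeta)^{-1}v$. Equation (13) says that $1+\tau v^\top z=0$, so $z$ is an eigenvector of $\Sigma|_W$ with eigenvalue $\zeta<a$. The other two eigenvalues are at least $a$, because $\Sigma|_W\succeq\Lambda$. Define

$$
w_0=a^{-2}\big(a(\zeta-\mu),\ (a-\zeta)(2a-\mu),\ -(2a-\zeta)(a-\mu)\big)^\top.
$$

Its coordinates sum to zero, so $w_0\perp v$. Also

$$a^2\langle w_0,z\rangle=-a+(2a-\mu)-(a-\mu)=0.$$

Thus $w_0$ lies in the span of eigenvectors with eigenvalues at least $a$, and $\|w_0\|\le3$.

Take $w=c_2a^\alpha w_0$. Then $\langle w,x\rangle=0$ at the rare inputs, $\|\Sigma^{-\alpha}w\|\le3c_2$, and $\|w\|\le Cc_2$. Moreover,

$$\varrho=c_2a^{\alpha-1}(\zeta-\mu)\asymp c_2a^{\alpha-1}\tau\asymp c_2\gamma_m.$$

In Case B we have $\lambda_*\gamma_m^2=\varepsilon_{N,U}^2$, so (12) follows.

In both cases, let $f_\omega(x)=\langle w,x\rangle$ and

$$\eta=\varrho\sqrt{\mu/(1-\theta)}\asymp c_2\varepsilon_{N,U}.$$

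At ordinary inputs,

$$
f_\omega(x)=\eta\,\sigma\omega_J+\frac{\sqrt a\,w'\sigma'+\sqrt{2a}\,w''\sigma''}{\sqrt{1-\theta}}.\tag{14}
$$

For small $c_2$, (12) implies (3) and $|f_\omega|\le M/2$ almost surely. Let $y\in\{-M,M\}$ have conditional mean $f_\omega(x)$. This defines $\rho_\omega\in\mathcal P(K_{\rm lin})$.

*Step 3: reduction to testing.* Under the law of an ordinary input, the functions $\sqrt d\,\sigma\mathbf 1\{J=j\}$, $j\le d$, are orthonormal. By (14), the corresponding coefficients of $f_\omega$ are $\eta\omega_j/\sqrt d$.

Let $\hat\omega_j\in\{-1,1\}$ be the sign of the $j$-th coefficient of $\hat f$, and let $H=d^{-1}\#\{j:\hat\omega_j\ne\omega_j\}\in[0,1]$. Bessel's inequality gives

$$
\|\hat f-f_\omega\|_{\rho_\omega}\ge\eta\sqrt{(1-\theta)H}\ge\eta H/\sqrt2.\tag{15}
$$

Draw $\omega$ uniformly. The event $\Omega$ that all $m$ inputs are ordinary is independent of $\omega$ and has probability at least $1/2$. Given $\Omega$, the law of the inputs does not depend on $\omega$.

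Two laws on $\{-M,M\}$ with means $f$ and $f'$ have Kullback–Leibler divergence at most $(f-f')^2/(M^2-f'^2)$. Hence, given $\Omega$, changing one coordinate of $\omega$ changes the law of the data by a divergence of at most

$$\frac Nd\cdot\frac{16\eta^2}{3M^2}\le Cc_2^2,$$

where we used $N\varepsilon_{N,U}^2=\lambda_*^{-s}\le d$. For small $c_2$, Pinsker's inequality bounds the total variation distance by $1/2$. Therefore $\mathbb P(\hat\omega_j\ne\omega_j\mid\Omega)\ge1/4$ for each $j$, and

$$
\mathbb EH\ge1/8.\tag{16}
$$

This also holds for randomized estimators. Combining (15) and (16) completes the proof. □

The passage to a single distribution follows the usual scheme for individual lower bounds [10, Chapter 3].

*Proof of Theorem 2.3(ii).* Split $\ell^2$ into orthogonal copies of itself, indexed by $k\ge1$. In the $k$-th copy, carry out the preceding construction with sample size $N_k$, and with $(C_0,R)$ replaced by $(2^{-k}C_0,\,2^{-k(r+1)}R)$. This gives distributions $\rho^{(k)}_{\omega^k}$ and an amplitude $\eta_k\ge c^{(k)}\varepsilon_{N_k,0}$, where $c^{(k)}>0$ does not depend on $N_k$. Choose $N_k$ increasing so fast that $2^{-k/2}c^{(k)}\ge k\beta_{N_k}$.

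For $\boldsymbol\omega=(\omega^k)_{k\ge1}$, put

$$\rho_{\boldsymbol\omega}=\sum_{k\ge1}2^{-k}\rho^{(k)}_{\omega^k}.$$

The input supports of the components can meet only at the origin, where all their regression functions vanish. The mixture satisfies (2) and $|y|\le M$. The nonzero eigenvalues of its integral operator are those of the components, multiplied by $2^{-k}$, so (4) holds. If $h_k$ is the source element of the $k$-th component, extended by zero, then (3) holds with $h=\sum_k2^{kr}h_k$, since

$$\|h\|_{\rho_{\boldsymbol\omega}}^2\le\sum_k2^{-k}2^{2kr}2^{-2k(r+1)}R^2\le R^2.$$

Draw the $\omega^k$ independently and uniformly. Let $H_k$ be the proportion of incorrect signs given by $\hat f_{N_k}$ in the $k$-th copy. A sample of size $N_k$ from the mixture can be generated from a sample of size $N_k$ from $\rho^{(k)}_{\omega^k}$, using additional randomness independent of $\omega^k$. So (16) gives $\mathbb EH_k\ge1/8$.

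Since $0\le H_k\le1$, the reverse Fatou lemma yields an $\boldsymbol\omega$ with $\limsup_k\mathbb E[H_k\mid\boldsymbol\omega]\ge1/8$. For $\rho=\rho_{\boldsymbol\omega}$, (15) gives

$$
\frac{\mathbb E\|\hat f_{N_k}-f_\rho\|_\rho}{\beta_{N_k}\varepsilon_{N_k,0}}\ge\frac k{\sqrt2}\,\mathbb E[H_k\mid\boldsymbol\omega],
$$

and the right side is unbounded. □

### 7.2 KRR with offset

*Proof of Theorem 2.1(ii).* By Theorem 2.3(i), it remains to prove the lower bound $cN^{-rq}$. Let $\theta=1/(2N)$ and $\tau=c_1N^{-q}$. With uniform signs, take

$$
x=\begin{cases}\pm\sqrt{\tau/(1-\theta)}\,e_1&\text{with probability }1-\theta,\\ \pm\sqrt{\tau/\theta}\,(e_1+e_2)&\text{with probability }\theta.\end{cases}
$$

Let $y=\varrho\langle e_1-e_2,x\rangle$, where $\varrho=c_2\tau^{r-1/2}$. The two nonzero eigenvalues of $\Sigma$ lie in $[\tau/3,3\tau]$. Consequently,

$$
\|K(x,x)\|_{L^p}\le6c_1,\qquad\operatorname{Tr}\Sigma^s\le2(3c_1)^s,
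$$

$$
\|\Sigma^{1/2-r}\varrho(e_1-e_2)\|\le3c_2,\qquad|y|\le\sqrt2\,c_2\tau^r.
$$

So this distribution belongs to $\mathcal P(K_{\rm lin})$ when $c_1$ and $c_2$ are small.

With probability at least $1/2$, all training inputs are multiples of $e_1$. On this event the representer theorem gives $F_{D,\lambda}(x)=b+t\langle e_1,x\rangle$ for some $b,t\in\mathbb R$, whatever the value of $\lambda$. Then

$$
\|F_{D,\lambda}-f_\rho\|_\rho^2=b^2+\tau(t-\varrho)^2+\tau t^2\ge\frac{\tau\varrho^2}2=\frac{c_2^2}2\tau^{2r}.
$$

This proves the claim. □

## 8 Conclusions and discussions

We have replaced the boundedness of the kernel in [20] by a moment condition, and found the exact order of moment that KRR with offset needs in order to keep its rate. We have also shown that the minimax rate under source, capacity and moment conditions is $\varepsilon_{N,U}$. Smoothness beyond $\mathcal H_K$ is defined through the covariance operator, and it improves the rate only as far as the observed inputs reveal that operator. At $p=1$ it gives no improvement over $r=1/2$. For every $p<2$, the minimax exponent without unlabeled data is at most $(1+2sq)/(2+2s)<1/2$, however large $r$ is.

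The upper bounds hold for all kernels. The lower bounds use the linear kernel on $\ell^2$, so they show that (2)–(4) and bounded outputs imply nothing faster. Particular kernels may still admit better rates. Our parameter choices depend on the constants of the class, and the bounds are in expectation. We have not addressed data-driven tuning or confidence bounds under (2).
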